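# When Spectral Clustering with Links and Attributes Has a Piecewise Constant Eigenvector: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral clustering succeeds when the transition matrix of a similarity graph has an eigenvector that is nearly constant on each cluster. Neville, Adler and Jensen state that such an eigenvector emerges in the limit whenever similarities are conditionally independent and the $2\times2$ matrix of expected cluster transition probabilities is non-singular. We show that, for nontrivial eigenvectors, this statement is false, and we give a short proof of a corrected version. We work in their generative model, with two clusters of proportional size, linear expected degrees, and bounded (or uniformly square-integrable) similarities. When mean similarity depends only on cluster membership, the statement holds with no further hypothesis. In general we add two conditions: a node's limiting transition probabilities depend only on its cluster, and the relevant limiting eigenvalue is simple. The first is necessary and the second cannot be omitted. Convergence holds uniformly over the nodes. The proof uses one application of Hoeffding's inequality and one operator identity, with no matrix concentration or eigenvector perturbation theorem.

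## 1 Introduction

Relational data describe objects by their attributes and by the links among them. To cluster such data, one can merge both kinds of evidence into a similarity matrix $\mathbf W$, normalize its rows to obtain a stochastic matrix $\mathbf P$, and split the objects according to an eigenvector of $\mathbf P$. The ideal eigenvector takes one value on each cluster [9].

The main theoretical result of Neville, Adler and Jensen [11, Proposition 4] asserts that this ideal is reached asymptotically. We refer to it as the *original claim*. It has two hypotheses. The similarities $S(i,j)$ and $S(i,k)$ are conditionally independent given node $i$, and the matrix of expected transition probabilities between the two clusters has nonzero determinant. The conclusion is that an eigenvector of $\mathbf P$ converges to a piecewise constant vector as both clusters grow.

If constant vectors count, the conclusion is trivial, since $\mathbf P\mathbf 1=\mathbf 1$. If the limit must distinguish the clusters, as intended, the claim is false. It fails for five of the six metrics in [11], on that paper's own synthetic data. We therefore cannot prove it at its stated strength.

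Instead, we prove it under two additional conditions, in the dense two-cluster model of section 2. Neither condition can be dropped, and both hold automatically when mean similarity depends only on the clusters. The argument rests on a single observation: although $\mathbf P$ is noisy, a *product* of two such matrices is not. An identity among products of limiting operators therefore remains approximately true for the matrices, and one such identity determines the eigenvector.

Section 2 sets up the model, and section 3 contains the proof. Section 4 gives the counterexamples, section 5 compares the argument with earlier ones, and section 6 concludes. The appendix treats unbounded similarities.

## 2 Modeling Relational Data

We use the generative model with which the proof in [11] identifies its independence hypothesis. There are $n$ nodes, partitioned as $\Delta=(A_1,A_2)$, with $|A_a|/n\to\alpha_a>0$. Each node has a *state* $X_i$, consisting of its cluster label and its attributes. States lie in a standard Borel space $\Omega=\Omega_1\sqcup\Omega_2$. They are independent, and $X_i$ has law $\nu_a$ on $\Omega_a$ when $i\in A_a$. Put $\nu=\alpha_1\nu_1+\alpha_2\nu_2$.

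For $i\ne j$ the similarity is
$$\mathbf W_{ij}=S(i,j)=w(X_i,X_j,U_{ij}).$$
Here $w\ge0$ is measurable and symmetric in its first two arguments. The variables $U_{ij}=U_{ji}$, which generate the links, are uniform on $[0,1]$ and independent of each other and of the states. Diagonal entries may be any uniformly bounded nonnegative numbers. Given $X_i$, the similarities $S(i,j)$, $j\ne i$, are independent, as the original claim requires.

We assume that $w$ is bounded, as it is for every metric in [11]. The appendix weakens this to uniform square-integrability, which for finitely many states is just finite variance.

Let $d_i=\sum_j\mathbf W_{ij}$ and $\mathbf P_{ij}=\mathbf W_{ij}/d_i$. The limiting mean similarity, degree and transition kernel are
$$\mu(s,t)=\int_0^1w(s,t,u)\,du,\qquad \delta(s)=\int\mu(s,t)\,\nu(dt),\qquad p(s,t)=\frac{\mu(s,t)}{\delta(s)}.$$
We assume $\inf\delta>0$, and we define
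$$Tf(s)=\int p(s,t)f(t)\,\nu(dt),\qquad r_b=T1_{\Omega_b},\qquad \mathbf R_{ab}=\int r_b\,d\nu_a .$$
Thus $r_b(s)$ is the limiting probability of stepping from state $s$ into cluster $b$, and $\mathbf R$ is the limiting matrix of expected cluster transition probabilities. We read the determinant hypothesis of the original claim as $\det\mathbf R\neq0$. This reading already calls for proportional cluster sizes, since $\alpha_b=0$ would make column $b$ of $\mathbf R$ vanish.

We say that $\mathbf P$ has an *asymptotically piecewise constant eigenvector* if there are numbers $h_1\ne h_2$ and eigenvectors $\mathbf x$, one for each $n$, such that
$$\max_{a}\max_{i\in A_a}|x_i-h_a|\to0 .$$
Throughout, limits of random quantities are in probability, and $\nu$-null sets are ignored.

## 3 Spectral Clustering

### 3.1 Preliminaries

We use three textbook facts.

- *Hoeffding's inequality* [5]. If $\zeta_1,\dots,\zeta_m$ are independent and $|\zeta_j|\le K$, then $\Pr(|\sum_j(\zeta_j-E\zeta_j)|>t)\le2e^{-t^2/(2mK^2)}$.
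- *The residual bound* [12]. A matrix $M$ that is self-adjoint for some inner product has an eigenvalue within $\|M\mathbf v-\lambda\mathbf v\|/\|\mathbf v\|$ of $\lambda$, for every real $\lambda$ and $\mathbf v\ne0$. (Expand $\mathbf v$ in an orthonormal eigenbasis.)
- *The Fredholm alternative* [6]. If $K$ is a compact operator, $\lambda\ne0$, and $K-\lambda$ is injective, then $K-\lambda$ has a bounded inverse.

Since $\mathbf W$ is symmetric, $\mathbf P$ is self-adjoint for the inner product with norm $\|\mathbf x\|_d^2=\sum_id_ix_i^2/\sum_id_i$. Likewise, $T$ is self-adjoint on $L^2(\delta\,d\nu)$. Its kernel is bounded, so $T$ is compact and its eigenfunctions with nonzero eigenvalue are bounded.

### 3.2 Conditions for Correctness

The two additional conditions are as follows.

**(C1)** The function $r_1$ is constant on $\Omega_1$ and constant on $\Omega_2$.

**(C2)** Either $\det\mathbf R$ is a simple eigenvalue of $T$, or $\det\mathbf R=1$.

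The first is the limiting form of the block-stochastic property of Meila and Shi [9], and the next proposition is essentially their observation.

***Proposition 1**: Let $\lambda=\det\mathbf R$, and let $h$ equal $\mathbf R_{12}$ on $\Omega_1$ and $-\mathbf R_{21}$ on $\Omega_2$. Under (C1), $Th=\lambda h$, and the two values of $h$ differ by $1-\lambda$. If $\lambda\ne0$ and $\mu(s,t)$ depends only on the clusters of $s$ and $t$, then (C1) and (C2) both hold.*

Proof. Under (C1), $T$ acts on piecewise constant functions as the stochastic matrix $\mathbf R$. Direct calculation gives $\lambda=1-\mathbf R_{12}-\mathbf R_{21}$ and $\mathbf Rh=\lambda h$. If $\mu$ depends only on the clusters, every function in the range of $T$ is piecewise constant. Then (C1) holds, and the nonzero eigenvalues of $T$, with multiplicity, are the eigenvalues $1$ and $\lambda$ of $\mathbf R$. □

### 3.3 Asymptotic Analysis

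Let $\|\cdot\|$ denote the maximum norm on vectors and the corresponding operator norm, the largest absolute row sum, on matrices. Write $Y\approx Z$ when $\|Y-Z\|\to0$, and write $f(X)$ for the vector with entries $f(X_i)$.

Bounded kernels multiply by $(yz)(s,t)=\int y(s,u)z(u,t)\,\nu(du)$. A *sample* of a kernel $y$ is a matrix with diagonal entries $O(1/n)$ and off-diagonal entries $f(X_i,X_j,U_{ij})/n$, where $f$ is bounded and $\int_0^1f(s,t,u)\,du=y(s,t)$. The *noiseless sample* is $\widehat y=[\,y(X_i,X_j)/n\,]$.

***Proposition 2**: If $Y$ and $Z$ are samples of $y$ and $z$, then $YZ\approx\widehat{yz}$.*

Proof. Fix $i\ne k$ and condition on $X_i$ and $X_k$. Up to $O(1/n)$, the number $n(YZ)_{ik}$ is the average of the bounded terms $n^2Y_{ij}Z_{jk}$, $j\ne i,k$. These terms are independent, because the $j$th depends only on $(X_j,U_{ij},U_{jk})$. Their average has mean $(yz)(X_i,X_k)+o(1)$, uniformly in $X_i$ and $X_k$. Hoeffding's inequality and a union bound over the pairs $(i,k)$ show that all off-diagonal entries of $YZ-\widehat{yz}$ are uniformly $o(1/n)$. The diagonal entries are $O(1/n)$. □

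Taking $z(s,t)=f(s)$ for a bounded function $f$, and applying both sides to $\mathbf 1$, gives $Yf(X)\approx\big(\int y(X_i,t)f(t)\,\nu(dt)\big)_i$. With $Y=\mathbf W/n$ and $f=1$, this says that $d_i/n-\delta(X_i)\to0$ uniformly in $i$. Hence $\mathbf P\approx[\mathbf W_{ij}/(n\delta(X_i))]$, which is a sample of $p$. It follows that, for every bounded function $f$ and bounded kernel $\varphi$,
$$\mathbf Pf(X)\approx(Tf)(X),\qquad \mathbf P^2\approx\widehat{pp},\qquad \widehat\varphi\,\mathbf P\approx\widehat{\varphi p}.\tag{1}$$
No further concentration estimate is needed.

***Proposition 3**: Let $\lambda\ne0$ be a simple eigenvalue of $T$, with eigenfunction $h$. Then $\mathbf P$ has an eigenvector $\mathbf x\approx h(X)$.*

Proof. Normalize $h$ so that $\int h^2\delta\,d\nu=1$. The orthogonal projection $\Pi$ onto $h$ then has kernel $\pi(s,t)=h(s)h(t)\delta(t)$.

The operator $T-\lambda+\Pi$ fixes $h$ and agrees with $T-\lambda$ on the invariant subspace $h^\perp$. Since $\lambda$ is simple, this operator is injective, so it has a bounded inverse $G$, and $I=G(T-\lambda)+\Pi$. Multiplying by $T$ on both sides gives
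$$T^2=TGT\,(T-\lambda)+\lambda^2\Pi .$$
The kernel of $TGT$ is $\varphi(s,t)=\int p(s,u)\,[G\,p(\cdot,t)](u)\,\nu(du)$, which is bounded by the Cauchy–Schwarz inequality. By (1), the identity passes to the matrices:
$$\mathbf P^2\approx\widehat\varphi\,(\mathbf P-\lambda)+\lambda^2\,\widehat\pi .\tag{2}$$

Let $\mathbf v=h(X)$. By (1), $\mathbf P\mathbf v\approx\lambda\mathbf v$, and by the law of large numbers $\|\mathbf v\|_d$ has a positive limit. The residual bound therefore gives an eigenvalue $\lambda_n\to\lambda$ of $\mathbf P$. Take a corresponding eigenvector with $\|\mathbf x\|=1$ and apply (2) to it:
$$\lambda_n^2\,\mathbf x\approx(\lambda_n-\lambda)\,\widehat\varphi\,\mathbf x+\lambda^2\,\widehat\pi\,\mathbf x .$$
Hence $\mathbf x\approx\widehat\pi\mathbf x$. But $\widehat\pi\mathbf x=c\,\mathbf v$ for a scalar $c$, and $|c|$ is bounded away from zero because $\|\mathbf x\|=1$ and $h$ is bounded. Thus $\mathbf x/c\approx\mathbf v$. □

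Note that (2) holds in operator norm, so the dependence between $\mathbf x$ and $\mathbf P$ causes no difficulty. The corrected claim now follows.

***Proposition 4 (main result)**: In the model of section 2, suppose that $\mathbf R_{11}\mathbf R_{22}\ne\mathbf R_{12}\mathbf R_{21}$. If mean similarity depends only on the clusters, or more generally if (C1) and (C2) hold, then $\mathbf P$ has an asymptotically piecewise constant eigenvector.*

Proof. Let $\lambda=\det\mathbf R$. If $\lambda\ne1$, apply Proposition 3 to the function $h$ of Proposition 1. If $\lambda=1$, then $\mathbf R_{12}=\mathbf R_{21}=0$. In that case all inter-cluster similarities vanish almost surely, and the indicator of $A_1$ is an exact eigenvector. □

Because the convergence is uniform, thresholding this eigenvector between its two limiting values recovers $\Delta$ exactly, with probability tending to one.

When mean similarity depends only on the clusters, even the operator identity can be skipped. Suppose $\lambda\ne1$, and obtain $\lambda_n$ and $\mathbf x$ from the residual bound as above. The matrix $\widehat{pp}$ has identical rows within each cluster, so
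$$\mathbf x=\lambda_n^{-2}\,\mathbf P^2\mathbf x\approx\lambda^{-2}\,\widehat{pp}\,\mathbf x$$
is nearly piecewise constant. By (1), the pair $\mathbf y$ of its two values satisfies $\mathbf R\mathbf y\approx\lambda\mathbf y$. Since $\mathbf R$ has distinct eigenvalues, $\mathbf y$ is within $o(1)$ of a multiple of $h$.

## 4 Similarity Metrics

We now show that neither condition can be removed. Both failures occur even if uniform convergence is relaxed to convergence in mean square.

### 4.1 Informative Attributes

***Proposition 5**: Let $g$ equal $g_a$ on $\Omega_a$, with $g_1\ne g_2$. If $\mathbf P$ has eigenvectors $\mathbf x$ with $\frac1n\sum_i(x_i-g(X_i))^2\to0$, then (C1) holds.*

Proof. Let $\lambda_n\in[-1,1]$ be the eigenvalue of $\mathbf x$, and let $\mathbf v=g(X)$. With probability tending to one, all $d_i/n$ lie between two positive constants, so $\|\cdot\|_d$ is equivalent to the root-mean-square norm. Since $\mathbf P$ is a contraction for $\|\cdot\|_d$,
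$$\|\mathbf P\mathbf v-\lambda_n\mathbf v\|_d\le2\|\mathbf x-\mathbf v\|_d\to0 .$$
By (1), the empirical variance of $Tg(X_i)$ over each cluster therefore tends to zero. By the law of large numbers, $Tg=g_2+(g_1-g_2)r_1$ has zero variance under each $\nu_a$. □

Consider the synthetic data of [11, section 4.1], where $\alpha_1=\alpha_2=\frac12$. Each binary attribute equals 1 with probability $q$ in one cluster and $1-q$ in the other. Links occur with probability $\ell_{in}$ within clusters and $\ell_{out}$ between them. Suppose that $\frac12<q<1$ and $\ell_{in}\ge\ell_{out}>0$.

Suppose a fraction $u$ of a node's attributes take the value favored by its cluster. Its expected fraction of attribute matches is then $z=uq+(1-u)(1-q)$ with a node of its own cluster, and $1-z$ with a node of the other. The variable $z$ is not constant, and $Ez=q^2+(1-q)^2>\frac12$.

The metrics *AttrOnly*, *LinkAsAttr*, *WtLinkAttr1* and *WtLinkAttr2* equal $a$ times the fraction of matches plus $b$ times the link indicator, with $a>0$ and $b\ge0$. The metric *LinkAsFilter* is the product of these two quantities. In the two cases, the node's limiting probability of stepping into its own cluster is, respectively,
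$$\frac{az+b\ell_{in}}{a+b(\ell_{in}+\ell_{out})}\qquad\text{and}\qquad\frac{\ell_{in}z}{\ell_{in}z+\ell_{out}(1-z)} .$$
Both expressions have mean greater than $\frac12$ (the second is at least $z$). Hence $\mathbf R_{11}=\mathbf R_{22}>\frac12$, and the hypotheses of the original claim hold. Both are also strictly increasing in $z$, so (C1) fails. By Proposition 5, the conclusion fails for all five metrics. The remaining metric, *LinkOnly*, is covered by Proposition 4 whenever $\ell_{in}\ne\ell_{out}$.

The gap in [11] is that a normalized row sum converges to its mean *given the node's state*, which can vary within a cluster. The variance formula in footnote 7 of that paper omits the variance of this conditional mean.

### 4.2 An Irrelevant Attribute

Condition (C1) alone is not sufficient. Let $|A_1|=|A_2|=N$, and give each node an independent fair coin as its only attribute. If two nodes have different coins, their similarity is 0. Otherwise it is 2 within a cluster (including the diagonal) and 1 between clusters. Then (C1) holds, with $\mathbf R_{11}=\mathbf R_{22}=\frac23$ and $\det\mathbf R=\frac13$.

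The matrix $\mathbf P$ splits into two blocks, one for each side of the coin. A block with $u\ge1$ nodes from $A_1$ and $v\ge1$ nodes from $A_2$ has rank two. Its nonzero eigenvalues are $1$ and
$$\frac{2u}{2u+v}-\frac{u}{u+2v}=\frac{3}{5+2(u/v+v/u)} .$$
The other block has counts $N-u$ and $N-v$, so its second eigenvalue is the same only if $u=v$ or $u+v=N$. Since $u$ and $v$ are independent $\mathrm{Binomial}(N,\frac12)$ variables, this has probability $O(N^{-1/2})$. With probability tending to one, every eigenvector is therefore of one of three kinds:

- It has eigenvalue 1 and depends only on the coin.
- It has eigenvalue 0 and sums to zero on each cluster.
- It is supported on one block, and so vanishes on about half of each cluster.

Such vectors cannot approach, in mean square, a piecewise constant vector with two distinct values. Thus (C2) cannot be omitted.

This example exposes a second gap in [11]. Convergence of the cluster row sums does not make $\mathbf P$ a small perturbation of a matrix with constant blocks.

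## 5 Related Work

The link between block-stochastic matrices and piecewise constant eigenvectors is due to Meila and Shi [9]. Wan and Meila [14] study a class of network models built on it.

The idea of squaring the matrix to remove noise is due to Rohe, Chatterjee and Yu [13], and Proposition 2 is a variant of their estimate. They bound the squared normalized Laplacian in Frobenius norm and then apply the Davis–Kahan theorem, obtaining Euclidean convergence. We use the row-sum norm, in which the eigenvector equation itself gives uniform convergence. Matrix powers also underlie the block model analyses of Mukherjee and Zhang [10] and Mao and Zhang [8]. Abbe, Fan, Wang and Zhong [1] obtain much sharper entrywise bounds for matrices of low expected rank, using a leave-one-out argument.

Von Luxburg, Belkin and Bousquet [7] prove uniform convergence to eigenfunctions of a limiting operator, for continuous similarities without link noise. Proposition 3 is the analogue of their theorem in our model. Their proof uses Glivenko–Cantelli classes and the perturbation theory of collectively compact operators. Zhao, Xue and Sun [15] extend their result by means of the Newton–Kantorovich theorem and Sobolev spaces. Our identity (2) adapts the approximate-inverse device of Brakhage [4] and Anselone [2] for quadrature methods.

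The shortest earlier argument we know that handles both node states and link noise is that of Avrachenkov, Sibemberg and Van Werde [3], for adjacency matrices. It combines the matrix Bernstein inequality, Koltchinskii's theorem on spectral projections of sampled kernels, and the Davis–Kahan theorem. It yields Euclidean convergence and, unlike ours, covers sparse graphs. Section 3.3 uses none of these three theorems and yields uniform convergence. The authors of [3] also observe that limiting eigenvectors need not be constant on clusters, and they illustrate by simulation the instability caused by a multiple eigenvalue. Section 4 establishes these two effects in the setting of [11].

## 6 Discussion and Conclusions

In the dense two-cluster model, the original claim holds when mean similarity is determined by the clusters, and more generally under (C1) and (C2). In the first case the proof needs only Hoeffding's inequality and elementary linear algebra. The general case adds one operator identity.

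When (C1) fails, Proposition 3 still identifies the limiting eigenvector for each simple nonzero eigenvalue. It is an eigenfunction of $T$, which may vary with the attributes. Such an eigenvector can still separate the clusters, so our counterexamples do not conflict with the experiments in [11].

We have not treated sparse graphs or determinants that tend to zero, and we do not claim that (C2) is necessary in every instance. As in [11], whether the eigenvector belongs to the second largest eigenvalue is a separate question.

## References

[1] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48(3), 2020.

[2] P. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall, 1971.

[3] K. Avrachenkov, L. Sibemberg, and A. Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321, 2026.

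[4] H. Brakhage. Über die numerische Behandlung von Integralgleichungen nach der Quadraturformelmethode. *Numerische Mathematik*, 2, 1960.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] R. Kress. *Linear Integral Equations*. Springer, 2nd edition, 1999.

[7] U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 36(2):555–586, 2008.

[8] X. Mao and J. Zhang. On the power of SVD in the stochastic block model. arXiv:2309.15322, 2023.

[9] M. Meila and J. Shi. A random walks view of spectral segmentation. In *Proceedings of the 8th International Workshop on Artificial Intelligence and Statistics*, 2001.

[10] C. Mukherjee and J. Zhang. Detecting hidden communities by power iterations with connections to vanilla spectral algorithms. arXiv:2211.03939, 2022.

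[11] J. Neville, M. Adler, and D. Jensen. Spectral clustering with links and attributes. Technical report, Department of Computer Science, University of Massachusetts Amherst, 2004.

[12] B. Parlett. *The Symmetric Eigenvalue Problem*. Prentice-Hall, 1980.

[13] K. Rohe, S. Chatterjee, and B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics*, 39(4):1878–1915, 2011.

[14] Y. Wan and M. Meila. A class of network models recoverable by spectral clustering. arXiv:2104.10347, 2021.

[15] R. Zhao, S. Xue, and Y. Sun. On uniform consistency of spectral embeddings. arXiv:2304.12551, 2023.

## Appendix

Call $f$ *uniformly square-integrable* if
$$m(L)=\sup_{s,t}\int_0^1f(s,t,u)^2\,1\{|f(s,t,u)|>L\}\,du\to0\quad\text{as }L\to\infty .$$
All of our results hold when $w$ satisfies this condition. The kernels $\mu$ and $p$ are still bounded, so it suffices to extend Proposition 2 to samples built from such functions.

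Let $Y$ be such a sample, and let $Y^L$ be the sample obtained by replacing $f$ with $f1\{|f|\le L\}$ off the diagonal. We claim that, for every $\epsilon>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Pr(\|Y-Y^L\|>\epsilon)=0 .\tag{3}$$

Write $f_{ij}=f(X_i,X_j,U_{ij})$. The probability that some $|f_{ij}|$ exceeds $n$ is at most $n^2\cdot m(n)/n^2\to0$. It remains to bound the row sums of $V_{ij}=|f_{ij}|\,1\{L<|f_{ij}|\le n\}$. Given the states, the entries of a row are independent, with
$$EV_{ij}\le m(L)/L,\qquad EV_{ij}^2\le m(L),\qquad EV_{ij}^4\le n^2m(L).$$
The fourth central moment of a row sum is therefore at most $16n^3m(L)+3n^2m(L)^2$. Once $m(L)/L<\epsilon/2$, Markov's inequality and a union bound over the rows give
$$\Pr\Big(\max_i\sum_{j\ne i}V_{ij}>\epsilon n\Big)\le(2/\epsilon)^4\big(16\,m(L)+3\,m(L)^2/n\big).$$
This proves (3), which also shows that $\|Y\|$ is bounded in probability.

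For two such samples,
$$\|YZ-Y^LZ^L\|\le\|Y-Y^L\|\,\|Z\|+\|Y\|\,\|Z-Z^L\|,$$
and the kernels of $Y^L$ and $Z^L$ converge uniformly to $y$ and $z$ as $L\to\infty$. Applying Proposition 2 to $Y^L$ and $Z^L$, and then letting $L\to\infty$, gives $YZ\approx\widehat{yz}$. □
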